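# A Direct Proof of the Low-Rank Property of Convex Relaxations for Optimal Distributed Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper deals with the design of a structured static controller for a linear discrete-time system with a quadratic cost. Fazelnia, Madani, Kalbat and Lavaei proposed sparse semidefinite programming (SDP) relaxations for the finite-horizon, infinite-horizon and stochastic versions of this problem, and used treewidth to obtain solutions of rank at most 3. We give a shorter proof of a stronger statement. One explicit formula turns every feasible point of these three relaxations into a feasible point with the same cost and rank at most 2. Hence, each relaxation has an optimal solution of rank at most 2 whenever it has an optimal solution. The proof uses neither graph theory nor induction. We also determine when an optimal solution exists, and show by an example that the existence assumption cannot be dropped and that the bound 2 cannot be lowered.

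## I. INTRODUCTION

In a large interconnected system, each actuator typically has access to only a few measurements. The optimal distributed control (ODC) problem asks for the best controller that respects such a pattern. Information constraints have long been known to make optimal control difficult [2], and convex formulations are available under special conditions such as quadratic invariance [3]. For an arbitrary pattern, one may instead lift the problem to a matrix variable and discard a rank constraint. This produces a semidefinite program (SDP), which solves the original problem if it has an optimal solution of rank 1.

Building on [4] and [5], the paper [1] develops such relaxations for static controllers in three settings. Its main result is that each of them has a solution of rank at most 3 [1, Corollary 1 and Theorems 7 and 10]. The proof shows that a sparsity graph has treewidth at most 2. It then runs a recursive completion algorithm on a tree decomposition, with a pseudoinverse and two eigenvalue decompositions at each step.

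The link between rank and treewidth goes back to chordal matrix completion [6], and is developed in [7] and [8]. The simplest earlier route to the bound 3 known to us is that of Laurent and Varvitsiotis [7, Lemmas 1–3]. They glue Gram representations along cliques by orthogonal maps and argue inductively. These methods preserve the whole diagonal of the matrix, and under that requirement a graph with a cycle cannot guarantee a rank below 3 [7, Theorem 1]. Rank-2 solutions are obtained in [9] for arbitrary polynomial problems, but by passing to a different quadratic formulation.

In this paper, the relaxations of [1] are left unchanged and a low-rank solution is written down directly. Two observations suffice:

- In the variables of [1], each lifted measurement is multiplied by only one controller parameter.
- The square of a lifted measurement appears nowhere, so its diagonal entry need not be preserved.

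The resulting formula has rank at most 2, a bound that to our knowledge is new for these relaxations. Its ingredients are classical. The constant coordinate is removed by a Schur complement, as in [7, Lemma 6], and one step of Cholesky factorization is then taken for each controller parameter. The general treewidth theorem [1, Theorem 1] is neither used nor reproved.

The statements in [1] assert a solution unconditionally, whereas their proofs transform a solution that is already given. We show that an optimal solution may fail to exist, so the rank bound has to be read as conditional on existence. Our theorems cover every case in which a solution exists, and we identify these cases.

The formula is proved in Section II and applied to the three relaxations in Sections III–V, which completes the proof of the main result. Section VI treats existence and sharpness, and is not needed for the rank bound. Section VII concludes the paper.

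### A. Notations

The set of real symmetric $n\times n$ matrices is $\mathbb S_n$. The relations $W\succeq0$ and $W\succ0$ denote positive semidefiniteness and definiteness, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. If a matrix $W$ stands for $ww^T$, and $s$ and $t$ name two components of $w$, then $W[s,t]$ is the entry that stands for $st$. The rank of a feasible point means the rank of its matrix $W$. Equation and theorem numbers quoted from [1] refer to its authors' manuscript.

## II. PRELIMINARIES

### A. Problem Formulation

Consider the system

$$x[\tau+1]=Ax[\tau]+Bu[\tau],\qquad y[\tau]=Cx[\tau],\qquad x[0]=c, \tag{1}$$

with $x[\tau]\in\mathbb R^n$, $u[\tau]\in\mathbb R^m$ and $y[\tau]\in\mathbb R^r$. The controller is $u[\tau]=Ky[\tau]$, where $K$ has $l$ free entries $h_1,\dots,h_l$ and is zero elsewhere. Thus

$$K=\Phi_1\operatorname{diag}\{h\}\Phi_2, \tag{2}$$

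where column $i$ of $\Phi_1$ and row $i$ of $\Phi_2$ are the standard unit vectors that select the row and column of $h_i$ in $K$. Fix $Q\succ0$, $R\succ0$ and $\alpha\ge0$.

1) *Finite-horizon deterministic problem:* The cost is

$$\sum_{\tau=0}^p\big(x[\tau]^TQx[\tau]+u[\tau]^TRu[\tau]\big)+\alpha\|K\|_F^2. \tag{3}$$

2) *Infinite-horizon deterministic problem:* The cost is (3) with $p=\infty$, and $K$ must be stabilizing.

3) *Infinite-horizon stochastic problem:* White noises with covariances $\Sigma_d$ and $\Sigma_v$ are added to the state and output equations. The sum in (3) is replaced by the steady-state expectation of its summand, and $K$ must be stabilizing.

In all three relaxations, $\|K\|_F^2=\|h\|^2$ is represented by

$$\eta(W)\triangleq\sum_{i=1}^lW[h_i,h_i].$$

### B. A Rank-2 Completion Formula

The following theorem is the only tool needed for the rank bound.

**Theorem 1.** *Let $W\in\mathbb S_N$ satisfy $W\succeq0$ and $W_{11}=1$. Let $\pi$ be a map from $\{1,\dots,N\}$ to itself such that $\pi(\pi(j))=\pi(j)$ for all $j$. Denote the first column of $W$ by $a$, set $S=W-aa^T$, and define*

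$$\widehat W\triangleq aa^T+bb^T,\qquad b_j\triangleq\frac{S_{j\pi(j)}}{\sqrt{S_{\pi(j)\pi(j)}}}, \tag{4}$$

*with $b_j=0$ if the denominator vanishes. Then $\widehat W$ is positive semidefinite, has rank at most 2, and agrees with $W$ in the first column and in every position $(j,\pi(j))$.*

*Proof.* The first row of $S$ is zero, and the rest of $S$ is the Schur complement of $W_{11}$, so $S\succeq0$. In particular $b_1=0$, and the first column of $\widehat W$ is $a$. Fix $j$ and let $k=\pi(j)$. Since $\pi(k)=k$, we have $b_k=\sqrt{S_{kk}}$. Hence $b_jb_k=S_{jk}$: this is the definition of $b_j$ if $S_{kk}>0$, and both sides vanish if $S_{kk}=0$ because $S\succeq0$. Therefore $\widehat W_{jk}=a_ja_k+S_{jk}=W_{jk}$. The remaining claims are evident from (4). $\square$

**Remark 1.** The algorithm of [1] also preserves the entire diagonal, and one more term achieves this here. The $2\times2$ principal minors of $S$ give $b_j^2\le S_{jj}$. Put $d_j=\sqrt{S_{jj}-b_j^2}$. Then $d_1=0$ and $d_{\pi(j)}=0$ for all $j$. Thus $\widehat W+dd^T$ has rank at most 3 and agrees with $W$ on the diagonal, in addition to the positions in Theorem 1.

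## III. FINITE-HORIZON DETERMINISTIC ODC PROBLEM

We first recall the relaxation of [1]. Write $Q=Q_d^T\Lambda_QQ_d$ and $R=R_d^T\Lambda_RR_d$, with $Q_d,R_d$ orthogonal and $\Lambda_Q,\Lambda_R$ diagonal. Define

$$\bar A=Q_dAQ_d^T,\qquad \bar B=Q_dBR_d^T,\qquad \bar C=\Phi_2CQ_d^T,\qquad \bar c=Q_dc.$$

In the variables $\bar x[\tau]=Q_dx[\tau]$, $\bar u[\tau]=R_du[\tau]$ and $\bar y[\tau]=\Phi_2y[\tau]\in\mathbb R^l$, the feedback law becomes $\bar u[\tau]=R_d\Phi_1\operatorname{diag}\{h\}\bar y[\tau]$. Stack the signals over $\tau=0,\dots,p$, and let $W$ stand for $ww^T$, where

$$w=[\,1\ \ h^T\ \ \bar x^T\ \ \bar u^T\ \ \bar y^T\,]^T.$$

The bilinear terms are represented by the vectors $Z[\tau]\in\mathbb R^l$ with entries $Z_i[\tau]\triangleq W[h_i,\bar y_i[\tau]]$.

**Sparse Relaxation of Finite-Horizon ODC** [1, (20)]: Minimize

$$\sum_{\tau=0}^p\Big(\sum_{k=1}^n(\Lambda_Q)_{kk}W[\bar x_k[\tau],\bar x_k[\tau]]+\sum_{k=1}^m(\Lambda_R)_{kk}W[\bar u_k[\tau],\bar u_k[\tau]]\Big)+\alpha\,\eta(W) \tag{5a}$$

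subject to

$$\bar x[0]=\bar c,\qquad \bar x[\tau+1]=\bar A\bar x[\tau]+\bar B\bar u[\tau],\qquad \tau=0,\dots,p-1, \tag{5b}$$

$$\bar y[\tau]=\bar C\bar x[\tau],\qquad \bar u[\tau]=R_d\Phi_1Z[\tau],\qquad \tau=0,\dots,p, \tag{5c}$$

$$W\succeq0,\qquad\text{the first column of }W\text{ is }w, \tag{5d}$$

over $W$ and $w$.

**Remark 2.** Equation (19) of [1] prints $e_j$ where $e_1$ is intended. The sparsity graph described and drawn there, in which the linear constraints join the constant coordinate to the signals, corresponds to $e_1$. This is the form used in (5).

**Theorem 2.** *For every feasible point of (5), there is a feasible point with the same cost and rank at most 2. In particular, if (5) has an optimal solution, then it has one of rank at most 2.*

*Proof.* Let $\pi$ send the index of $\bar y_i[\tau]$ to that of $h_i$, and fix all other indices. Apart from the condition $W\succeq0$, problem (5) involves only the first column of $W$, the entries $W[h_i,\bar y_i[\tau]]$, and diagonal entries at indices fixed by $\pi$. All of these are unchanged when $W$ is replaced by the matrix $\widehat W$ of Theorem 1. $\square$

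## IV. INFINITE-HORIZON DETERMINISTIC ODC PROBLEM

For the infinite horizon, [1] uses variables $P,G\in\mathbb S_n$ and $L\in\mathbb R^{m\times n}$ that satisfy

$$\begin{bmatrix}G&G&(AG+BL)^T&L^T\\G&Q^{-1}&0&0\\AG+BL&0&G&0\\L&0&0&R^{-1}\end{bmatrix}\succeq0,\qquad\begin{bmatrix}P&I_n\\I_n&G\end{bmatrix}\succeq0. \tag{6}$$

Its Lyapunov formulation minimizes $c^TPc+\alpha\|K\|_F^2$ subject to (2), (6) and $L=KCG$. With $Y\triangleq\Phi_2CG\in\mathbb R^{l\times n}$, the last constraint reads $L=\Phi_1\operatorname{diag}\{h\}Y$. Let $W$ stand for $ww^T$, where now

$$w=[\,1\ \ \operatorname{vec}\{Y\}^T\ \ h^T\,]^T,$$

and define $Z\in\mathbb R^{l\times n}$ by $Z_{ik}\triangleq W[h_i,Y_{ik}]$. These are the entries that the sampling operator of [1, (47)] must select in order to represent $KCG$; its column index is misprinted there.

**Relaxation of Infinite-Horizon Deterministic ODC** [1, (48)]: Minimize

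$$c^TPc+\alpha\,\eta(W) \tag{7a}$$

subject to (6) and

$$L=\Phi_1Z,\qquad W\succeq0,\qquad\text{the first column of }W\text{ is }w, \tag{7b}$$

over $h$, $P$, $G$, $L$ and $W$.

**Theorem 3.** *The relaxation (7) has the following properties:*

i) *An optimal solution of rank 1 solves the Lyapunov formulation.*

ii) *In every feasible point, $W$ can be replaced by a matrix of rank at most 2 without affecting feasibility or cost. In particular, if (7) has an optimal solution, then it has one of rank at most 2.*

*Proof.* A feasible $W$ has rank 1 exactly when $W=ww^T$, in which case $\Phi_1Z=KCG$ and $\eta(W)=\|K\|_F^2$. The rank-1 feasible points are therefore the feasible points of the Lyapunov formulation, with the same costs. This proves (i).

For (ii), let $\pi$ send the index of $Y_{ik}$ to that of $h_i$, and fix all other indices. Theorem 1 preserves the first column, $Z$ and $\eta(W)$. Apart from $W\succeq0$, nothing else in (7) depends on $W$. $\square$

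## V. INFINITE-HORIZON STOCHASTIC ODC PROBLEM

The stochastic relaxation uses the same $w$ and $Z$ as in Section IV.

**Relaxation of Infinite-Horizon Stochastic ODC** [1, (58)]: Minimize

$$\langle P,\Sigma_d\rangle+\langle M+K^TRK,\Sigma_v\rangle+\alpha\,\eta(W) \tag{8a}$$

subject to (2), (6), (7b) and

$$\begin{bmatrix}M&(BK)^T\\BK&G\end{bmatrix}\succeq0, \tag{8b}$$

over $h$, $K$, $P$, $G$, $L$, $W$ and $M\in\mathbb S_r$.

The corresponding Lyapunov formulation has $L=KCG$ in place of (7b), and $\|K\|_F^2$ in place of $\eta(W)$.

**Theorem 4.** *Both parts of Theorem 3 hold for the relaxation (8).*

*Proof.* The matrix $W$ enters (8) only through (7b) and $\eta(W)$, so the same proof applies. $\square$

## VI. EXISTENCE OF SOLUTIONS AND SHARPNESS

### A. Optimal Value and Its Attainment

Let $\mathcal U$ be the range of $\Phi_1$, which is spanned by the input coordinates that have at least one free gain. We associate a reduced problem with each relaxation:

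- For (5), minimize $\sum_{\tau=0}^p\big(x[\tau]^TQx[\tau]+u[\tau]^TRu[\tau]\big)$ subject to (1) and $u[\tau]\in\mathcal U$.
- For (7) and (8), minimize $\langle P,\Sigma\rangle$ subject to (6), with the columns of $L$ in $\mathcal U$. Here $\Sigma=cc^T$ and $\Sigma=\Sigma_d$, respectively.

Call a gain $F\in\mathbb R^{m\times n}$ *admissible* if its columns lie in $\mathcal U$ and $A_F\triangleq A+BF$ has spectral radius less than 1. For such a gain, set

$$X_F\triangleq\sum_{t\ge0}(A_F^t)^T(Q+F^TRF)A_F^t.$$

We use the classical linear-quadratic regulator theorem [10], applied in a basis of $\mathcal U$: since $Q,R\succ0$, if an admissible gain exists, then some admissible $F_*$ satisfies $X_{F_*}\preceq X_F$ for every admissible $F$.

**Lemma 1.** *Each reduced problem attains its infimum if it is feasible.*

*Proof.* The finite-horizon cost is continuous and coercive in the inputs. In the other two cases, the second inequality in (6) is equivalent to $G\succ0$ and $P\succeq G^{-1}$. Put $X=G^{-1}$ and $F=LX$. By a Schur complement, the first inequality becomes

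$$X\succeq Q+F^TRF+A_F^TXA_F. \tag{9}$$

Since $Q\succ0$ and $X\succ0$, the gain $F$ is admissible, and iterating (9) gives $P\succeq X\succeq X_F$. Conversely, for any admissible $F$, the point $P=X_F$, $G=X_F^{-1}$, $L=FG$ is feasible. The choice $F=F_*$ is thus optimal. $\square$

**Theorem 5.** *Each of the relaxations (5), (7) and (8) has the following properties:*

i) *Its infimum equals that of its reduced problem.*

ii) *If $\alpha=0$, it has an optimal solution whenever it is feasible.*

iii) *If $\alpha>0$, it has an optimal solution if and only if its reduced problem has an optimal solution with $u=0$ (finite horizon) or $L=0$ (infinite horizon).*

*Proof.* A feasible point of the relaxation with cost $f$ yields a feasible point of the reduced problem with cost

$$g\le f-\alpha\,\eta(W). \tag{10}$$

For (5), take $x[\tau]=Q_d^T\bar x[\tau]$ and $u[\tau]=R_d^T\bar u[\tau]=\Phi_1Z[\tau]$, and use $W_{jj}\ge W_{1j}^2$. For (7) and (8), keep $(P,G,L)$, noting that $\langle M+K^TRK,\Sigma_v\rangle\ge0$.

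Conversely, take a feasible point of the reduced problem with cost $g$. Choose $Z$ such that $u[\tau]=\Phi_1Z[\tau]$ for all $\tau$, or $L=\Phi_1Z$. Form $w$ from this point with $h=0$, and set $K=0$ and $M=0$ in the case of (8). Given $\varepsilon>0$, define a vector $b$ with the entry

- $\varepsilon$ at each index $h_i$;
- $Z_i[\tau]/\varepsilon$ at $\bar y_i[\tau]$, or $Z_{ik}/\varepsilon$ at $Y_{ik}$;
- zero at all other indices.

Then $W=ww^T+bb^T$ has first column $w$ and the prescribed bilinear entries $Z$. It is therefore feasible, with cost $g+\alpha l\varepsilon^2$. Letting $\varepsilon\to0$ proves (i), and Lemma 1 gives (ii).

If $u=0$ or $L=0$, then $W=ww^T$ is itself feasible with cost $g$, which proves sufficiency in (iii). For necessity, let $W$ be optimal and $\alpha>0$. By (i) and (10), $\eta(W)=0$ and the associated reduced point is optimal. Since $W\succeq0$, its rows indexed by $h_1,\dots,h_l$ vanish. Hence $Z=0$, and so $u=0$ or $L=0$. $\square$

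**Remark 3.** By Theorem 5, these three relaxations return the cost of a centralized controller with inputs in $\mathcal U$, whatever $C$, $\alpha$ and $\Sigma_v$ may be. Their low rank is thus no indication of tightness. Related limitations of SDP for bilinear terms in box-constrained variables are established in [11] and [12]. Theorem 5 makes no claim about the dense or computationally-cheap relaxations of [1], which are different programs.

### B. An Example

Consider a scalar gain $K$ and the data

$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad c=\begin{bmatrix}0\\1\end{bmatrix},\quad Q=I_2,\quad R=1,$$

with $p\ge1$, $\Sigma_d=cc^T$ and $\Sigma_v=0$.

**Proposition 1.** *For these data, each of (5), (7) and (8) has infimum $3/2$. If $\alpha=0$, each has an optimal solution, but none of rank 1. If $\alpha>0$, none of them has an optimal solution.*

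*Proof.* Since $x[1]=[\,1+u[0]\ \ \ 0\,]^T$, every trajectory starting at $c$ costs at least

$$1+u[0]^2+(1+u[0])^2.$$

This quantity is at least $3/2$, and it equals 2 when $u[0]=0$. The admissible gain $F=[\,0\ \ {-1/2}\,]$ achieves the cost $3/2$. In the infinite-horizon cases, $c^TX_Fc$ is the cost of the trajectory generated by $F$, so the proof of Lemma 1 carries these bounds over to the reduced problems. By Theorem 5(i), all three infima equal $3/2$.

At a rank-1 feasible point the feedback is $u[\tau]=KCx[\tau]$, so $u[0]=KCc=0$ and the cost is at least 2. A reduced point with $u=0$ or $L=0$ also costs at least 2. Parts (ii) and (iii) of Theorem 5 complete the proof. $\square$

## VII. CONCLUSIONS

This paper gives a direct proof of the low-rank property of the three sparse SDP relaxations of [1]. The single formula (4) replaces the tree decomposition and the completion algorithm, and lowers the rank bound from 3 to 2. The bound holds whenever an optimal solution exists, and it is the best possible. A feasible relaxation has such a solution when the gain penalty is absent. With a positive penalty, it has one exactly when zero control is optimal for the associated centralized problem.

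## REFERENCES

[1] G. Fazelnia, R. Madani, A. Kalbat, and J. Lavaei, "Convex relaxation for optimal distributed control problems," *IEEE Transactions on Automatic Control*, vol. 62, no. 1, 2017.

[2] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, vol. 6, no. 1, 1968.

[3] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Transactions on Automatic Control*, vol. 51, no. 2, pp. 274–286, 2006.

[4] J. Lavaei, "Optimal decentralized control problem as a rank-constrained optimization," *Allerton Conference*, 2013.

[5] A. Kalbat, R. Madani, G. Fazelnia, and J. Lavaei, "Efficient convex relaxation for stochastic optimal distributed control problem," *Allerton Conference*, 2014.

[6] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, "Positive definite completions of partial Hermitian matrices," *Linear Algebra and its Applications*, vol. 58, pp. 109–124, 1984.

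[7] M. Laurent and A. Varvitsiotis, "A new graph parameter related to bounded rank positive semidefinite matrix completions," *Mathematical Programming*, vol. 145, 2014. Numbering follows arXiv:1204.0734.

[8] R. Madani, S. Sojoudi, G. Fazelnia, and J. Lavaei, "Finding low-rank solutions of sparse linear matrix inequalities using convex optimization," *SIAM Journal on Optimization*, vol. 27, no. 2, 2017.

[9] R. Madani, G. Fazelnia, and J. Lavaei, "Rank-2 matrix solution for semidefinite relaxations of arbitrary polynomial optimization problems," preprint.

[10] B. D. O. Anderson and J. B. Moore, *Optimal Control: Linear Quadratic Methods*. Prentice Hall, 1990.

[11] X. Gu, S. S. Dey, and J.-P. P. Richard, "Solving sparse separable bilinear programs using lifted bilinear cover inequalities," *INFORMS Journal on Computing*, vol. 36, no. 3, pp. 884–899, 2024.

[12] H. Watanabe, T. Sato, K. Nakata, and K. Kobayashi, "Forest characterization of when SDP-RLT strengthens RLT for bilinear terms," arXiv:2610.27727, 2026.
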